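\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\P{\mathrm{P}}
\def\E{\mathrm{E}}
\def\e{\mathrm{e}}
\def\Re{\mathrm{Re}}
\def\Im{\mathrm{Im}}
\def\KL{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\begin{document}

\title{Minimax estimation of the job-size distribution for an M/G/1 queue with Poisson sampling, from stability to overload}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax rate for estimating the job-size distribution function of an M/G/1 queue from $n$ workload values sampled at Poisson epochs. For a stationary queue with a known arrival rate and a job-size characteristic function of order $s^{-\eta}$, Ravner obtained a mean square error of order $n^{-\eta/(1+\eta)}$ and asked whether this is optimal. We show that the optimal rate is $n^{-2\eta/(2\eta+1)}$. This is one case of a result that holds uniformly in the load: the minimax risk is of order $\min\{\nu^{-2\eta/(2\eta+1)},n^{-2\eta/(2\eta+3)}\}$, where $\nu$ is an explicit function of $n$ and the load that measures the number of idle observations. One estimator attains this rate for stable, critical and overloaded queues. It needs neither the arrival rate nor the load, and no job-size moment beyond the first. Unknown smoothness costs a logarithmic factor, which cannot be avoided when $\eta\geq1$.
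\end{abstract}

\noindent\textbf{Keywords} M/G/1 queue; Poisson sampling; Minimax rate; Heavy traffic; Adaptive estimation; Wiener--Hopf factorization.

\section{Introduction}\label{sec:intro}

The performance of a queue depends on the distribution of its job sizes, but monitoring often reveals only the total amount of work present at a few instants. Between two readings jobs arrive, work is processed and the server may fall idle, all unobserved. It is natural to ask how accurately the job-size distribution can be recovered from such readings, and how the answer depends on congestion.

Ravner \cite{R} gave the first risk bound for this problem when the readings are taken at Poisson epochs. His estimator of the cumulative distribution function (CDF) inverts an estimate of the characteristic function (CF). Its mean square error (MSE) is $O(n^{-\eta/(1+\eta)})$, where $\eta$ is the decay exponent of the CF. He left three questions open: what the optimal rate is, whether a rate can be guaranteed when the arrival rate is unknown, and how to adapt to $\eta$. We answer all three, and remove the assumptions of stationarity and stability.

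Our approach rests on the fact that the data contain two kinds of information. At frequency cutoff $h$, the transitions that follow $m$ idle observations give an estimator with variance of order $h/m$. Transitions far from zero are less informative, and $n$ of them give a variance of order $h^3/n$. The optimal procedure uses whichever source is better.

\subsection{Model and objective}\label{sec:model}

The input $J(t)$ is a compound Poisson process with rate $\lambda$. A generic job size $B>0$ has CDF $G$ and CF $\gamma$, and the load is $\rho=\lambda\E[B]$. The workload $V(t)$ is the process $V(0)+J(t)-t$ reflected at zero. The characteristic exponents of the input and the net input are
\[
\kappa(s)=\lambda(\gamma(s)-1),\qquad \varphi(s)=\kappa(s)-is .
\]
Let $T_0=0$, let $T_1<T_2<\cdots$ be the points of an independent Poisson process with known rate $\xi>0$, and put $V_j=V(T_j)$. As in \cite{R}, the data are $(V_0,\ldots,V_n)$, without the epochs $T_j$. We take $n\geq2$. Both $\lambda$ and $G$ are unknown, apart from a bound $\lambda\in[1/\Lambda,\Lambda]$ with $\Lambda\geq2$. The risk of an estimator over a class $\cG$ of pairs $(\lambda,G)$ is
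\[
\cR_{\cG}(\widehat G;x)=\sup_{(\lambda,G)\in\cG}\E\big[(\widehat G(x)-G(x))^2\big].
\]

We now construct the estimator. Let $D_j=V_j-V_{j-1}$. As recalled in Section~\ref{sec:prelim}, the variables
\begin{equation}\label{eq:Z}
Z_j(s)=(\xi-\varphi(s))\e^{isD_j}-\xi-is\,\e^{isD_j}\ind\{V_j=0\}
\end{equation}
are martingale differences. For a set of indices $I$ and $s\geq0$, put
\[
U_I(s)=\frac1{|I|}\sum_{j\in I}\e^{isD_j},\qquad A_I(s)=\frac1{|I|}\sum_{j\in I}\e^{isD_j}\ind\{V_j=0\}.
\]
Solving $\sum_{j\in I}Z_j(s)=0$ for $\kappa(s)$ gives
\[
\widetilde\kappa_I(s)=\xi+is-\frac{\xi+isA_I(s)}{U_I(s)} .
\]
Set $\widehat\kappa_I(s)=\widetilde\kappa_I(s)$ if $U_I(s)\neq0$ and $|\widetilde\kappa_I(s)|\leq2\Lambda+1+s$, and $\widehat\kappa_I(s)=0$ otherwise. Since $\kappa(s)\to-\lambda$ when $\gamma(s)\to0$, the arrival rate can be read off at high frequencies. With $\Pi$ denoting projection on an interval, define for $h>0$
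\begin{align*}
\widehat\lambda_{I,h}&=\Pi_{[1/\Lambda,\Lambda]}\Big(-\frac2h\int_{h/2}^h\Re\{\widehat\kappa_I(s)\}\diff s\Big),\\
\widehat G_{I,h}(x)&=\Pi_{[0,1]}\Big(\frac12-\frac1\pi\int_0^h\frac1s\,\Im\Big\{\Big(1+\frac{\widehat\kappa_I(s)}{\widehat\lambda_{I,h}}\Big)\e^{-isx}\Big\}\diff s\Big).
\end{align*}
The last integral exists because $\widehat\kappa_I(s)=O(s)$ as $s\downarrow0$. It is a truncated form of the inversion formula for a continuous CDF,
\begin{equation}\label{eq:inv}
G(x)=\frac12-\frac1\pi\int_0^\infty\frac1s\,\Im\{\gamma(s)\e^{-isx}\}\diff s .
\end{equation}

It remains to choose $I$. Let $\tau_1<\tau_2<\cdots$ be the indices $j\geq1$ with $V_j=0$, and let $N$ be the number of them that are at most $n-1$. Let $M$ be the largest element of $\{0,1,2,4,8,\ldots\}$ not exceeding $N$. Write
\[
I_0=\{1,\ldots,n\},\qquad I_m=\{\tau_1+1,\ldots,\tau_m+1\}\quad(1\leq m\leq N).
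\]
Our estimator is
\begin{equation}\label{eq:est}
\widehat G_n^{(h)}=\begin{cases}\widehat G_{I_M,h},& Mh^2>n,\\ \widehat G_{I_0,h},& Mh^2\leq n.\end{cases}
\end{equation}

\subsection{Main contributions}

\begin{itemize}
\item In the setting of \cite{R}, the MSE bound improves from $n^{-2\eta/(2\eta+2)}$ to $n^{-2\eta/(2\eta+1)}$ for every $\eta>0$, and no estimator has a better rate (Corollary~\ref{cor:stat}).
\item We find the minimax rate jointly in the sample size and the load, through heavy traffic and into overload (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item The upper bound holds for unknown $\lambda$ and the lower bound for known $\lambda$. Thus not knowing the arrival rate has no effect on the rate.
\item A data-driven cutoff attains these rates up to a logarithmic factor without knowledge of $\eta$. For $\eta\geq1$ this factor is necessary (Theorem~\ref{thm:adapt}).
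\end{itemize}

\subsection{Related literature}

Estimation from Poisson samples of the workload was developed by Ravner, Boxma and Mandjes \cite{RBM}, using a transform identity from \cite{KBM}. The closest work to ours is \cite{R}, from which we take the model, the smoothness class and the use of \eqref{eq:inv}. The variables \eqref{eq:Z} are the martingale differences of \cite{R} multiplied by the predictable weights $\e^{-isV_{j-1}}$. General moment conditions for randomly sampled Markov processes are studied in \cite{DG}. It is remarked in \cite{RBM} that an unstable queue essentially shows its net input process, and so calls for a different estimator.

For equidistant observations the problem goes back to Hansen and Pitts \cite{HP}. Jacobovic and Kobzantsev \cite{JK} recently obtained a mean absolute error of order $n^{-1/2}\log n$ in that model, for smooth $G$, without stability or knowledge of $\lambda$. They select intervals on which the server is busy, recover the input over these intervals, and apply the decompounding estimator of \cite{dBM}. This requires the lengths of the intervals. Our lower bound shows that such a rate is impossible with the data of \cite{R}, and Section~\ref{sec:epochs} confirms that the missing epochs are the reason.

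Several of our tools are standard. Linearization followed by Plancherel's identity is common in deconvolution and decompounding \cite{F,vEGS}. Recovering a jump intensity from high frequencies appears in \cite{BR}. The representation of the transition kernel in Lemma~\ref{lem:kernel} is a form of the Wiener--Hopf factorization; see \cite{FvLB,BKM}. Our adaptive rule, and the argument that it must lose a logarithm, follow Lepski \cite{L}; see also \cite{BL}, and \cite{DGJ} for adaptive CDF deconvolution.

\subsection{Organization of the paper}

Section~\ref{sec:main} states the minimax bounds and derives them from three propositions, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:adapt} treats unknown smoothness, and Section~\ref{sec:epochs} the case of recorded epochs. Section~\ref{sec:conc} lists the questions that remain.

\section{Main results}\label{sec:main}

\begin{assumption}\label{as:class}
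For some $\eta,L>0$ and $r\in[1/\Lambda,\Lambda]$, the pair $(\lambda,G)$ lies in the class $\cG(\eta,L,r)$ defined by
\[
\lambda\in[1/\Lambda,\Lambda],\qquad \lambda\E[B]\leq r,\qquad |\gamma(s)|\leq Ls^{-\eta}\quad\text{for all }s>0 .
\]
\end{assumption}

\begin{assumption}\label{as:init}
The initial workload is independent of the subsequent input and of the sampling process, and $\E[V_0]\leq v_0$ for a constant $v_0$. Its law may depend on $(\lambda,G)$.
\end{assumption}

\begin{remark}\label{rem:class}
The decay of $\gamma$ implies that $G$ is continuous. In \cite{R} it is written as $\lim_{s\to\infty}|\gamma(s)|s^\eta\leq C_0$, but the bias estimate there uses $|\gamma(s)|\leq C_0s^{-\eta}$ uniformly over the class, and we read the condition in this way. Some uniformity is needed, because the limit alone does not restrict smooth compactly supported densities at all.
\end{remark}

Define
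\[
\nu=\nu_n(r)=\begin{cases}\max\{n(1-r),\sqrt n\},& r\leq1,\\ \min\{(r-1)^{-1},\sqrt n\},& r>1,\end{cases}
\qquad
\Phi_n(\eta,r)=\min\Big\{\nu^{-\frac{2\eta}{2\eta+1}},\ n^{-\frac{2\eta}{2\eta+3}}\Big\}.
\]
Note that $\nu\leq n$.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:class} and~\ref{as:init} hold, and let $h_n=\max\{M^{1/(2\eta+1)},n^{1/(2\eta+3)}\}$. There is a constant $C=C(\eta,L,\xi,\Lambda,v_0)$ such that
\[
\cR_{\cG(\eta,L,r)}\big(\widehat G_n^{(h_n)};x\big)\leq C\,\Phi_n(\eta,r)
\]
for all $n\geq2$, $r\in[1/\Lambda,\Lambda]$ and $x\geq0$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $\eta>0$ there are $L_0,K_0<\infty$, depending only on $(\eta,\xi,\Lambda)$, with the following property. Fix $x>0$ and $\lambda\in[1/\Lambda,\Lambda]$. Let $\cG'$ consist of the pairs in $\cG(\eta,L_0,r)$ with this arrival rate, with $\rho=r$ and with $\E[B^3]\leq K_0$. If the law of $V_0$ does not depend on $G$, then
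\[
\inf_{\widetilde G}\cR_{\cG'}(\widetilde G;x)\geq c\,\Phi_n(\eta,r)
\]
for all $n\geq2$ and $r\in[1/\Lambda,\Lambda]$. Here $c=c(x,\eta,\xi,\Lambda)>0$, and the infimum is over all estimators based on $(V_0,\ldots,V_n)$. The bound also holds for the stationary queue when $r\leq1-\delta$ for some $\delta>0$, with $c$ depending on $\delta$ as well.
\end{theorem}

In the setting of \cite[Theorem~2]{R} these results take the following form.

\begin{corollary}\label{cor:stat}
Fix $\lambda\in[1/\Lambda,\Lambda]$ and $\delta\in(0,\frac12)$, and suppose that the queue is stationary. Let $\cG$ be defined by $\lambda\E[B]<1-\delta$, $\E[B^3]<K$ and $|\gamma(s)|\leq Ls^{-\eta}$. Then
\[
\sup_{x\geq0}\cR_{\cG}\big(\widehat G_n^{(h_n)};x\big)\leq Cn^{-\frac{2\eta}{2\eta+1}},
\]
and a bound on $\E[B^2]$ in place of $\E[B^3]$ suffices for this. If $L\geq L_0$ and $K>K_0$, then for each $x>0$ there is $c>0$ such that $\inf_{\widetilde G}\cR_{\cG}(\widetilde G;x)\geq cn^{-2\eta/(2\eta+1)}$ for all $n\geq2$.
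\end{corollary}

\begin{proof}
In stationarity $\E[V_0]=\lambda\E[B^2]/(2(1-\rho))$, so Assumption~\ref{as:init} holds. Apply Theorem~\ref{thm:upper} with $r=1-\delta$, and Theorem~\ref{thm:lower} with $r=1/2$.
\end{proof}

\subsection{On the risk convergence rate}

The constants in Theorems~\ref{thm:upper} and~\ref{thm:lower} do not depend on $r$, so the load may vary with $n$. For a queue that starts empty, and $L\geq L_0$, the minimax risk is of order $n^{-\omega}$ with the following exponents.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Load & Exponent $\omega$\\ \hline
fixed $r<1$ & $2\eta/(2\eta+1)$\\
$r=1-n^{-t}$, $0<t<\frac12$ & $\max\{2\eta(1-t)/(2\eta+1),\ 2\eta/(2\eta+3)\}$\\
$r=1$ and $\eta\leq\frac12$ & $\eta/(2\eta+1)$\\
$r=1$ and $\eta\geq\frac12$ & $2\eta/(2\eta+3)$\\
fixed $r>1$ & $2\eta/(2\eta+3)$\\ \hline
\end{tabular}
\end{center}
Estimating the CDF in a stable queue is thus as hard as estimating a density, and in an overloaded queue it is as hard as estimating the derivative of a density. At critical load only about $\sqrt n$ observations are idle, yet they determine the rate when $\eta<1/2$.

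\begin{example}
A finite mixture of Gamma distributions satisfies the decay condition with $\eta$ equal to its smallest shape parameter. The running example of \cite{R} is such a mixture, with $\eta=1$. For it, the guaranteed MSE improves from $n^{-1/2}$ to $n^{-2/3}$ in a stable queue, and is $n^{-2/5}$ in a critical or overloaded one.\hfill$\diamond$
\end{example}

\subsection{Outline of proofs}

Write $\|\cdot\|_q$ for the $L^q(\P)$ norm. Put $h_0=\max\{2,8/\xi\}$ and
\[
b(h)=\frac L\eta\Big(\frac2h\Big)^{\eta},\qquad\text{so that}\qquad\int_{h/2}^\infty\frac{|\gamma(s)|}{s}\diff s\leq b(h).
\]
The first proposition bounds the error of the two estimators in \eqref{eq:est}. We need all moments, because $M$ depends on the observations that the estimator uses.

\begin{proposition}\label{prop:moment}
There is a constant $C_*=C_*(\xi,\Lambda)$ such that, under Assumption~\ref{as:class}, for any initial law and all $h\geq h_0$, $q\geq2$, $m\geq1$ and $x\geq0$,
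\begin{align}
\big\|(\widehat G_{I_m,h}(x)-G(x))\ind\{N\geq m\}\big\|_q&\leq C_*\Big[b(h)+\Big(1+\frac q{\sqrt h}\Big)\sqrt{\frac{qh}m}\,\Big],\label{eq:idle}\\
\big\|(\widehat G_{I_0,h}(x)-G(x))\ind\{Mh^2\leq n\}\big\|_q&\leq C_*\Big[b(h)+\Big(1+\frac q{\sqrt h}\Big)\sqrt{\frac{qh^3}n}\,\Big].\label{eq:all}
\end{align}
\end{proposition}

The second says that $N$ is rarely much smaller than $\nu$.

\begin{proposition}\label{prop:count}
Under Assumptions~\ref{as:class} and~\ref{as:init}, $\P(N<t)\leq Ct/\nu$ for all $t\geq1$, where $C=C(\eta,L,\xi,\Lambda,v_0)$.
\end{proposition}

The third constructs alternatives that are hard to distinguish. Write $\KL$ for the Kullback--Leibler divergence, and $\mathbb P_i$ for the law of $(V_0,\ldots,V_n)$ under $(\lambda,G_i)$.

\begin{proposition}\label{prop:pair}
Fix $x>0$ and $K\geq1$. There are $c_0,C_0>0$, depending only on $(x,K,\xi,\Lambda)$, such that the following holds. Let $\lambda,r\in[1/\Lambda,\Lambda]$. Let $G_0$ have density $g_0$, mean $r/\lambda$ and second moment at most $K$, with $G_0(x+2)-G_0(x+1)\geq1/K$. Suppose that
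\[
h\geq\max\{2,2/x\},\qquad 0<\epsilon\leq c_0,\qquad \epsilon h\leq c_0\inf_{|y-x|\leq1/h}g_0(y).
\]
Then there is a distribution $G_1$ with density $g_1\leq2g_0$ and mean $r/\lambda$ such that:
\begin{enumerate}
\item[(a)] $G_1(x)-G_0(x)=\epsilon/\lambda$;
\item[(b)] $|\gamma_1(s)-\gamma_0(s)|\leq C(\eta,\xi,\Lambda)\,\epsilon(h/s)^\eta$ for all $s,\eta>0$;
\item[(c)] $\KL(\mathbb P_1,\mathbb P_0)\leq C_0\epsilon^2(\nu/h+n/h^3)$ if $V_0$ has the same law in both models. If instead $r<1$ and both queues are stationary, the bound holds after adding $C_0\epsilon^2/(1-r)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $a=2\eta/(2\eta+1)$ and $m_n=n^{(2\eta+1)/(2\eta+3)}$. Then $\Phi_n=\max\{\nu,m_n\}^{-a}$ and $h_n=\max\{M,m_n\}^{1/(2\eta+1)}$. The error $X=\widehat G_n^{(h_n)}(x)-G(x)$ is bounded by one and $\Phi_n\geq1/n$, so we may assume that $n^{1/(2\eta+3)}\geq h_0$.

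Let $\mathcal M$ consist of $m_n$ and the powers of two larger than $m_n$. The events $E_{m_n}=\{M\leq m_n\}$ and $E_m=\{M=m\}$, for $m\in\mathcal M$ with $m>m_n$, form a partition. On $E_m$ we have $h_n=m^{1/(2\eta+1)}$, and $Mh_n^2\leq n$ holds exactly on $E_{m_n}$. Fix $q$ with $1-2/q>a$. Applying \eqref{eq:all} for $m=m_n$, and \eqref{eq:idle} for the other $m$, gives
\[
\|X\ind\{E_m\}\|_q^2\leq Cm^{-a},\qquad m\in\mathcal M .
\]
Since $E_m\subseteq\{N<2m\}$, H\"older's inequality and Proposition~\ref{prop:count} yield
\[
\E[X^2]\leq\sum_{m\in\mathcal M}\|X\ind\{E_m\}\|_q^2\,\P(E_m)^{1-2/q}\leq C\sum_{m\in\mathcal M}m^{-a}\min\{1,m/\nu\}^{1-2/q}.
\]
Terms with $m\leq\nu$ occur only if $m_n\leq\nu$. They grow geometrically along the powers of two, and their sum is at most $C\nu^{-a}$. The other terms decrease geometrically, and their sum is at most $C\max\{\nu,m_n\}^{-a}$.
\end{proof}

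\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h=H\max\{\nu^{1/(2\eta+1)},n^{1/(2\eta+3)}\}$ and $t=h^{-\eta}$. Choose $H=H(x,\eta,\Lambda)\geq\max\{2,2/x\}$ so large that $t\leq1/2$, $tx\leq1/(2\Lambda^2)$ and $t(2x)^3\leq1$. Fix an even $C^\infty$ probability density $\varpi$ that is supported in $[-2,2]$ and positive on $[-1,1]$. Put
\[
g_0(y)=(1-t)f(y)+th\,\varpi(h(y-x)),
\]
where $f$ is the Gamma density with shape $\eta$ and mean $\mu=(r/\lambda-tx)/(1-t)\in[\Lambda^{-2}/2,2\Lambda^2]$. The second component leaves room for a perturbation near $x$ even when $\eta<1$.

The mean of $G_0$ is $r/\lambda$, and its third moment is bounded in terms of $(\eta,\Lambda)$. Its mass in $[x+1,x+2]$ is bounded below in terms of $(x,\eta,\Lambda)$. Since the Fourier transform of $\varpi$ decays faster than any power,
\[
|\gamma_0(s)|\leq\big(\eta/(\mu s)\big)^\eta+Ct(h/s)^\eta\leq C(\eta,\Lambda)s^{-\eta}.
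\]
Proposition~\ref{prop:pair} applies with $\epsilon=c_1h^{-\eta}$, where $c_1=\min\{1,c_0,c_0\min_{[-1,1]}\varpi\}$. By (b) and $g_1\leq2g_0$, both distributions lie in $\cG'$ for suitable $L_0$ and $K_0$. By (c) and the choice of $h$, we have $\KL(\mathbb P_1,\mathbb P_0)\leq2C_0$, or at most $2C_0+C_0/\delta$ in the stationary case.

Every test between two laws errs with probability at least $\e^{-\KL}/4$ under one of them \cite[Theorem~2.2]{T}. By (a), every estimator therefore has risk at least $(\epsilon/2\lambda)^2\e^{-\KL}/4$. Finally, $\epsilon^2=c_1^2H^{-2\eta}\Phi_n(\eta,r)$.
\end{proof}

\section{Proofs and auxiliary results}\label{sec:proofs}

We first describe the transition kernel of the sampled workload. We then count the idle observations, which proves Proposition~\ref{prop:count}, and finally prove Propositions~\ref{prop:moment} and~\ref{prop:pair}.

\subsection{Preliminaries}\label{sec:prelim}

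Write $\P_v$ and $\E_v$ when $V_0=v$. For $\Re\{\theta\}\geq0$ let $\ell(\theta)=\theta-\lambda+\lambda\E[\e^{-\theta B}]$, so that $\varphi(s)=\ell(-is)$. The workload decreases at unit rate except at zero. Its generator therefore maps $y\mapsto\e^{-\theta y}$ to $\ell(\theta)\e^{-\theta y}-\theta\ind\{y=0\}$. Dynkin's formula at an independent exponential time gives, at any load, the identity of \cite{KBM}:
\begin{equation}\label{eq:res}
(\xi-\ell(\theta))\E_v[\e^{-\theta V_1}]+\theta\,\P_v(V_1=0)=\xi\e^{-\theta v}.
\end{equation}
Taking $\theta=-is$ and multiplying by $\e^{-isv}$ shows that $\E_v[Z_1(s)]=0$ for all $v$.

On $[0,\infty)$ the function $\ell$ is convex, with $\ell(0)=0$ and $\theta-\lambda\leq\ell(\theta)\leq\theta$. Thus $\ell(\psi)=\xi$ has a unique positive solution, and $\xi\leq\psi\leq\xi+\lambda$. Put
\[
p=\frac\xi\psi\geq p_0:=\frac\xi{\xi+\Lambda},\qquad k(y)=\lambda\int_{(y,\infty)}\e^{-\psi(z-y)}\diff G(z)\quad(y>0),
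\]
with $k=0$ on $(-\infty,0]$. Let $\pi_v$ be the law of $(v-Y)^+$, where $Y$ is exponential with rate $\psi$. It has an atom $\e^{-\psi v}$ at zero and density $\psi\e^{-\psi(v-y)}$ on $(0,v)$.

\begin{lemma}\label{lem:kernel}
We have $\int k=1-p$, and the law of $V_1$ under $\P_v$ is
\begin{equation}\label{eq:kernel}
p\,\pi_v+p\sum_{l\geq1}\pi_v*k^{*l}.
\end{equation}
It has an atom $p\e^{-\psi v}$ at zero, and a density bounded by $\xi+\lambda$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
Setting $\theta=\psi$ in \eqref{eq:res} gives $\P_v(V_1=0)=p\e^{-\psi v}$. Setting $\theta=-is$ then gives
\[
\E_v[\e^{isV_1}]=\frac{\psi\e^{isv}+is\e^{-\psi v}}{\psi+is}\cdot\frac{p(\psi+is)}{\xi-\varphi(s)} .
\]
The first factor is the CF of $\pi_v$. Because $\lambda\E[\e^{-\psi B}]=\xi+\lambda-\psi$,
\[
\int\e^{isy}k(y)\diff y=\lambda\,\frac{\gamma(s)-\E[\e^{-\psi B}]}{\psi+is}=1-\frac{\xi-\varphi(s)}{\psi+is}.
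\]
Hence $\int k=1-p$, and the second factor is the CF of $p\sum_{l\geq0}k^{*l}$. The density bound follows from $p\psi=\xi$ and $k^{*l}\leq\lambda(1-p)^{l-1}$.
\end{proof}

Assumption~\ref{as:class} prevents the job sizes from concentrating at zero. Let $s_0=(4L)^{1/\eta}$ and $y_0=\pi/(3s_0)$. Then $\frac14\geq\E[\cos(s_0B)]\geq\frac12-\frac32\P(B>y_0)$, so
\begin{equation}\label{eq:y0}
\P(B>y_0)\geq1/6 .
\end{equation}

We use two known inequalities for martingale differences $X_1,\ldots,X_m$ and $q\geq2$. They extend to complex variables by separating real and imaginary parts. By \cite[Theorem~2.1]{Rio},
\begin{equation}\label{eq:rio}
\Big\|\sum_jX_j\Big\|_q\leq2\sqrt{qm}\,\max_j\|X_j\|_q .
\end{equation}
If $|X_j|\leq y_1$ and all conditional variances are at most $y_2$, then by \cite[Theorem~4.1]{Pin}, with an absolute constant $C$,
\begin{equation}\label{eq:pin}
\Big\|\sum_jX_j\Big\|_q\leq C\big(\sqrt{qmy_2}+qy_1\big).
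\end{equation}

\subsection{The number of idle observations}

Let $\theta>0$ solve $\ell(\theta)=\xi/n$. Then $\theta\leq\xi+\Lambda$, and the equation reads
\begin{equation}\label{eq:theta}
\frac\xi n=(1-\rho)\theta+\lambda\E[\e^{-\theta B}-1+\theta B].
\end{equation}
Put $z=1-1/n$, so that $\e^{-1}\leq z^{n-1}\leq1/2$. By \eqref{eq:res},
\[
Y_j=z^j\e^{-\theta V_j}+\frac\theta\xi\sum_{l=1}^jz^{l-1}\ind\{V_l=0\},\qquad j\geq0,
\]
is a martingale.

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Let $m=\lceil t\rceil$ and $\tau=\min\{\tau_m,n-1\}$. At most $m$ zeros occur at the indices $1,\ldots,\tau$, and $\tau=n-1$ on $\{N<m\}$. Optional stopping gives
\[
1-\theta v_0\leq\E[Y_0]=\E[Y_\tau]\leq1-\tfrac12\P(N<m)+\theta m/\xi .
\]
Hence $\P(N<t)\leq C\theta t$, and it remains to show that $\theta\leq C/\nu$.

By \eqref{eq:y0}, \eqref{eq:theta} and $\theta\leq\xi+\Lambda$, we have $\xi/n\geq(1-r)\theta+c\theta^2$ with $c=c(\eta,L,\xi,\Lambda)>0$. If $r\leq1$, each term on the right is at most $\xi/n$, so $\theta\leq C/\nu$. If $r>1$, then $c\theta^2\leq\xi/n+(r-1)\theta$, so $\theta\leq C\max\{n^{-1/2},r-1\}=C/\nu$.
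\end{proof}

The lower bound needs an estimate in the opposite direction.

\begin{lemma}\label{lem:visits}
If $\lambda\leq\Lambda$, $\rho=r$ and $\E[B^2]\leq K$, then for any initial law
\[
\sum_{j=1}^n\E[\e^{-\psi V_{j-1}}]\leq C(K,\xi,\Lambda)\,\nu .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kernel} the sum equals $p^{-1}\sum_{j=1}^n\P(V_j=0)$. As $\E[Y_n]\leq1$, this is at most $\e\xi/(p_0\theta)$. By \eqref{eq:theta}, $\xi/n\leq(1-r)\theta+\Lambda K\theta^2/2$. If $r\leq1$, one of the two terms is at least $\xi/(2n)$. If $r>1$, then $\Lambda K\theta^2/2$ is at least both $\xi/n$ and $(r-1)\theta$. In either case $1/\theta\leq C\nu$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:moment} and~\ref{prop:pair}}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
All constants in this proof depend only on $\xi$ and $\Lambda$. We treat the two bounds together. For \eqref{eq:idle} put $d=1$, $I=I_m$ and $\Omega_0=\{N\geq m\}$. For \eqref{eq:all} put $d=3$, $I=I_0$, $m=n$ and $\Omega_0=\{Mh^2\leq n\}$. Let $\sigma^2=h^d/m$. The error is at most one, so we may assume that $q\sigma^2\leq1$. We drop the subscripts $I$ and $h$.

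When $d=1$, let the chain run forever. If $\tau_l=\infty$, use an independent transition from state zero in place of the transition following $\tau_l$. This changes nothing on $\Omega_0$. By the strong Markov property, the $m$ transitions are then independent copies of a transition from zero. In both cases, therefore, $\bar Z(s)=m^{-1}\sum_{j\in I}Z_j(s)$ is an average of $m$ martingale differences. Given its past, each has the law of $Z_1(s)$ under some $\P_v$.

\smallskip
\noindent\emph{Step 1: Linearization.}
Since $\Re\{\kappa\}\leq0$ and $|\kappa|\leq2\Lambda$,
\[
c(1+s)\leq|\xi-\varphi(s)|\leq C(1+s),\qquad s\geq0 .
\]
We compare the denominator $U$ with
\[
u(s)=\frac{\xi+isp}{\xi-\varphi(s)}\quad(d=1),\qquad u(s)=\frac{\xi}{\xi-\varphi(s)}\quad(d=3).
\]
In both cases $|u(s)|^{-1}\leq C(1+s)^{(d-1)/2}$. Put $\alpha=\bar Z/((1+s)u)$ and $\beta=U/u-1$. By \eqref{eq:Z} we have $(\xi-\varphi)U=\xi+isA+\bar Z$. Hence, whenever $U\neq0$,
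\begin{equation}\label{eq:raw}
\widetilde\kappa-\kappa=\frac{\bar Z}U=(1+s)\frac\alpha{1+\beta}.
\end{equation}

As $|D_1|\leq J(T_1)+T_1$, we have $\E_v|D_1|\leq(1+\Lambda)/\xi$. With $|\e^{iy}-1|^q\leq2^{q-1}\min\{2,|y|\}$ this gives $\|\e^{isD_j}-1\|_q\leq C\min\{1,s\}^{1/q}$. Moreover $|\varphi(s)|\leq(1+\Lambda)s$, so
\[
|Z_j(s)|\leq C(1+s)|\e^{isD_j}-1|+Cs .
\]
If $d=1$, then $u=\E[U]$ by \eqref{eq:res} and Lemma~\ref{lem:kernel}, and we put $\zeta=|\alpha|+|\beta|$. If $d=3$, we put $\zeta=|\alpha|+|\bar Z|/\xi$. In both cases \eqref{eq:rio} yields, for every $q\geq2$,
\begin{equation}\label{eq:zeta}
\|\zeta(s)\|_q\leq C\sqrt{q/m}\,(1+s)^{(d-1)/2}\min\{1,s\}^{1/q}.
\end{equation}

For $d=3$ we have $\beta=(\bar Z+isA)/\xi$. On $\Omega_0$ there are few idle observations: since $h^3\leq n$,
\[
|A(s)|\leq\frac{N+1}n\leq\frac{\max\{2M,1\}}n\leq\frac2{h^2}.
\]
So in both cases, on $\Omega_0$ and for $s\leq h$,
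\[
|\alpha|\leq\zeta,\qquad|\beta|\leq\zeta+\frac2{\xi h}\leq\zeta+\frac14 .
\]
Let $\Delta=\widehat\kappa-\kappa$. We claim that on $\Omega_0$, for $s\leq h$,
\begin{equation}\label{eq:lin}
|\Delta|\leq C(1+s)\zeta,\qquad|\Delta-\bar Z/u|\leq C(1+s)(\zeta^2+\zeta/h).
\end{equation}
If $\zeta\leq1/4$, then $|\beta|\leq1/2$, and \eqref{eq:raw} shows that $\widehat\kappa=\widetilde\kappa$. Both bounds then follow from \eqref{eq:raw}. If $\zeta>1/4$, they follow from $|\Delta|\leq4\Lambda+1+s$ and $|\bar Z/u|\leq(1+s)\zeta$.

\smallskip
\noindent\emph{Step 2: Integrals of the error.}
Let $\omega$ be a deterministic complex function with $|\omega(s)|\leq2/s$. We show that
\begin{equation}\label{eq:func}
\Big\|\ind\{\Omega_0\}\int_0^h\omega\Delta\diff s\Big\|_q\leq C\Big(1+\frac q{\sqrt h}\Big)\sqrt q\,\sigma .
\end{equation}
Put $f=\omega/u$ and $W_j=\int_1^hf(s)Z_j(s)\diff s$. By \eqref{eq:lin}, on $\Omega_0$,
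\[
\Big|\int_0^h\omega\Delta\diff s\Big|\leq C\int_0^1\frac\zeta s\diff s+C\int_1^h\Big(\zeta^2+\frac\zeta h\Big)\diff s+\Big|\frac1m\sum_{j\in I}W_j\Big|.
\]
Use Minkowski's inequality and \eqref{eq:zeta} with exponents $q$ and $2q$. The first term has $L^q$ norm at most $Cq\sqrt{q/m}\leq C(q/\sqrt h)\sqrt q\,\sigma$. The second has norm at most $C(q\sigma^2+\sqrt q\,\sigma)$.

The $W_j$ are martingale differences. On $[1,h]$ we have $|f(s)|\leq Cs^{(d-3)/2}$ and $|Z_j(s)|\leq Cs$, so $|W_j|\leq Ch^d$. To bound their conditional variances, write
\[
Z_j(s)=(\xi-\varphi(s))\e^{isD_j}\ind\{V_j>0\}+\big[(\xi-\kappa(s))\e^{isD_j}\ind\{V_j=0\}-\xi\big].
\]
The bracket is bounded, because the terms of order $s$ cancel at the atom. It contributes at most $C\int_1^h|f|\leq Ch^{d/2}$ to $|W_j|$. On $\{V_j>0\}$ the increment $D_j$ has a conditional density bounded by $\xi+\Lambda$, by Lemma~\ref{lem:kernel}. By Plancherel's identity, the contribution of the first part has conditional second moment at most
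\[
(\xi+\Lambda)\int_{\mathbb R}\Big|\int_1^hf(s)(\xi-\varphi(s))\e^{isy}\diff s\Big|^2\diff y
=2\pi(\xi+\Lambda)\int_1^h|f|^2|\xi-\varphi|^2\diff s\leq Ch^d .
\]
Thus \eqref{eq:pin} gives $\|m^{-1}\sum_jW_j\|_q\leq C(\sqrt q\,\sigma+q\sigma^2)$. Since $q\sigma^2\leq1$, \eqref{eq:func} follows.

\smallskip
\noindent\emph{Step 3: Conclusion.}
Let $\omega_1(s)=(2/h)\ind\{h/2\leq s\leq h\}$ and $\omega_2(s)=\e^{-isx}/s$. The projections can only reduce the errors. From $\lambda=\lambda\gamma-\kappa$ we obtain
\[
|\widehat\lambda-\lambda|\leq\Big|\int_0^h\omega_1\Delta\diff s\Big|+2\Lambda b(h).
\]
Next,
\[
1+\widehat\kappa/\widehat\lambda-\gamma=\Delta/\widehat\lambda+(\gamma-1)(\lambda-\widehat\lambda)/\widehat\lambda .
\]
The sine integral $\mathrm{Si}(y)=\int_0^yt^{-1}\sin t\diff t$ is bounded by $2$ in absolute value, so
\[
\Big|\int_0^h\frac1s\,\Im\{(\gamma(s)-1)\e^{-isx}\}\diff s\Big|=\big|\E[\mathrm{Si}(h(B-x))]+\mathrm{Si}(hx)\big|\leq4 .
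\]
Together with \eqref{eq:inv}, these facts give
\[
\pi|\widehat G(x)-G(x)|\leq\Lambda\Big|\int_0^h\omega_2\Delta\diff s\Big|+4\Lambda|\widehat\lambda-\lambda|+b(h).
\]
Applying \eqref{eq:func} to $\omega_1$ and $\omega_2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
We choose a perturbation that preserves $\psi$, so that only $k$ changes in \eqref{eq:kernel}. Constants depend only on $(x,K,\xi,\Lambda)$ unless stated otherwise.

\smallskip
\noindent\emph{Step 1: Construction.}
Fix an even $C^\infty$ function $w$ supported in $[-1,1]$ with $w''(0)=-1$. Put
\[
F(y)=\frac\epsilon h\,w'(h(y-x)),\qquad G_1=G_0+\frac{\psi F-F'}\lambda ,
\]
where $\psi$ corresponds to $(\lambda,G_0)$. The function $F$ is supported in $S=[x-1/h,x+1/h]\subset(0,x+\frac12]$, and $|g_1-g_0|\leq C\epsilon h$ on $S$. For small $c_0$ we thus have $0\leq g_1\leq2g_0$, and $G_1$ is a CDF. Its mean is that of $G_0$, because $\int F=\int F'=0$. Part (a) follows from $F(x)=0$ and $F'(x)=-\epsilon$. For (b), note that
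\[
|\gamma_1(s)-\gamma_0(s)|=\frac{\epsilon|\psi+is|}{\lambda h}\Big|\int\e^{isy/h}w''(y)\diff y\Big|,
\]
that $|\psi+is|/h\leq\xi+\Lambda+s/h$, and that the Fourier transform of $w''$ decays faster than any power.

Since $\lambda\e^{-\psi y}(g_1-g_0)=-(\e^{-\psi y}F')'$, the value of $\E[\e^{-\psi B}]$ is the same in the two models. They therefore share $\psi$, $p$ and $\pi_v$. The same identity gives $k_1=k_0+F'$. Also
\begin{equation}\label{eq:k0}
k_0(y)\geq\lambda\e^{-\psi(x+2)}/K\geq c,\qquad0<y\leq x+1 .
\end{equation}
As $|F'|\leq C\epsilon$, we have $k_1\leq(1+p_0/4)k_0$ once $c_0$ is small enough.

\smallskip
\noindent\emph{Step 2: Reduction to one convolution.}
For $g\geq0$ let $Q(f,g)=\int f^2/g$, with $0/0=0$. By the Cauchy--Schwarz inequality, for any finite measure $\vartheta$,
\begin{equation}\label{eq:Q}
Q\Big(\sum_lf_l,\sum_lg_l\Big)\leq\sum_lQ(f_l,g_l),\qquad Q(|f|*\vartheta,g*\vartheta)\leq\vartheta(\mathbb R)\,Q(f,g).
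\end{equation}
Telescoping the difference of convolution powers gives
\[
|\pi_v*(k_1^{*l}-k_0^{*l})|\leq l(1+p_0/4)^{l-1}\,|\pi_v*F'|*k_0^{*(l-1)} .
\]
Let $\chi^2(v)$ be the chi-square divergence of the transition law from $v$ under $G_1$ with respect to that under $G_0$. The term $p\pi_v$ in \eqref{eq:kernel} is common to both. Hence \eqref{eq:Q} yields
\[
\chi^2(v)\leq p\sum_{l\geq1}l^2\big[(1+p_0/4)^2(1-p)\big]^{l-1}Q(\pi_v*F',\pi_v*k_0)\leq C\,Q(\pi_v*F',\pi_v*k_0),
\]
because the bracket is at most $\e^{-p_0/2}$.

\smallskip
\noindent\emph{Step 3: The two sources of information.}
Integration by parts in the absolutely continuous part of $\pi_v$ gives
\[
(\pi_v*F')(y)=\e^{-\psi v}F'(y)-\psi F(y-v)+\psi(\pi_v*F)(y).
\]
We bound the three terms using \eqref{eq:k0}, $\int(F')^2\leq C\epsilon^2/h$ and $\int F^2\leq C\epsilon^2/h^3$.

First, $\pi_v*k_0\geq\e^{-\psi v}k_0$, so $Q(\e^{-\psi v}F',\pi_v*k_0)\leq C\e^{-\psi v}\epsilon^2/h$.

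Second, suppose that $y-v\in S$. Then $y-z\in(0,x+1]$ for all $z\in[v-\frac12,v]$. This interval has $\pi_v$-measure at least $1-\e^{-\xi/2}$, so $(\pi_v*k_0)(y)\geq c$. Hence $Q(F(\cdot-v),\pi_v*k_0)\leq C\epsilon^2/h^3$.

Third, \eqref{eq:Q} gives $Q(\pi_v*F,\pi_v*k_0)\leq Q(F,k_0)\leq C\epsilon^2/h^3$. Altogether,
\[
\chi^2(v)\leq C\epsilon^2\Big(\frac{\e^{-\psi v}}h+\frac1{h^3}\Big),\qquad v\geq0 .
\]

\smallskip
\noindent\emph{Step 4: The whole sample.}
The Kullback--Leibler divergence is at most the chi-square divergence. If the initial laws agree, the chain rule and Lemma~\ref{lem:visits}, applied to $G_1$, give
\[
\KL(\mathbb P_1,\mathbb P_0)\leq\sum_{j=1}^n\E_{G_1}[\chi^2(V_{j-1})]\leq C\epsilon^2\Big(\frac\nu h+\frac n{h^3}\Big).
\]
In the stationary case we must add the divergence of the initial laws. By the Pollaczek--Khinchine formula, $V_0$ is then a geometric sum of independent variables with density $\lambda(1-G_i)/r$. The number of summands has the same law in both models, with mean $r/(1-r)$. Since $\lambda(1-G_0)\geq k_0$, the added divergence is at most
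\[
\frac{Q(\psi F-F',k_0)}{1-r}\leq\frac{C\epsilon^2}{1-r}.\qedhere
\]
\end{proof}

\section{Unknown smoothness}\label{sec:adapt}

The cutoff in Theorem~\ref{thm:upper} depends on $\eta$. To choose it from the data, let $\mathcal H=\{1,2,4,\ldots\}\cap[1,n]$ and
\[
\widehat\sigma(h)^2=\min\{h/M,\ h^3/n\}\log n ,
\]
with $h/0=\infty$. For a given $x$, let $\widehat h$ be the smallest $h\in\mathcal H$ such that
\[
|\widehat G_n^{(h)}(x)-\widehat G_n^{(h')}(x)|\leq22C_*\widehat\sigma(h')\qquad\text{for all }h'\in\mathcal H,\ h'\geq h .
\]
This rule uses only the data, $\xi$ and $\Lambda$. Define
\[
\widetilde\Phi_n(\eta,r)=\min\Big\{\Big(\frac{\log n}\nu\Big)^{\frac{2\eta}{2\eta+1}},\ \Big(\frac{\log n}n\Big)^{\frac{2\eta}{2\eta+3}}\Big\}.
\]

\begin{theorem}\label{thm:adapt}
(i) Under Assumption~\ref{as:init}, for all $\eta,L>0$ there is $C=C(\eta,L,\xi,\Lambda,v_0)$ such that, for all $n\geq3$, $r\in[1/\Lambda,\Lambda]$ and $x\geq0$,
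\[
\cR_{\cG(\eta,L,r)}\big(\widehat G_n^{(\widehat h)};x\big)\leq C\,\widetilde\Phi_n(\eta,r).
\]
(ii) Let $1\leq\eta<\eta'$, $x>0$, $V_0=0$ and $r=r_n\in[1/\Lambda,\Lambda]$, and let $L$ be sufficiently large. If a sequence of estimators satisfies $\cR_{\cG(\eta',L,r)}(\widetilde G_n;x)=O(\widetilde\Phi_n(\eta',r))$, then
\[
\liminf_{n\to\infty}\ \cR_{\cG(\eta,L,r)}(\widetilde G_n;x)\big/\widetilde\Phi_n(\eta,r)>0 .
\]
\end{theorem}

\begin{proof}
(i) As $\widetilde\Phi_n\geq1/n$, we may take $n$ large. Put $q=2\log n$ and $a=2\eta/(2\eta+1)$. Let $h_*$ be the smallest $h\in\mathcal H$ with $b(h)\leq\widehat\sigma(h)$; it is a function of $M$. It exists because $\widehat\sigma(\max\mathcal H)^2\geq\frac12\log n$. Since $\widehat\sigma(h)^2\leq h^3n^{-1}\log n$,
\[
h_*\geq c(n/\log n)^{1/(2\eta+3)}\geq\max\{h_0,q^2\}.
\]
Fix a possible value $m$ of $M$, and $h\in\mathcal H$ not smaller than the corresponding $h_*$. Proposition~\ref{prop:moment}, Markov's inequality and $\e(1+2\sqrt2)<11$ give
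\[
\P\big(M=m,\ |\widehat G_n^{(h)}(x)-G(x)|>11C_*\widehat\sigma(h)\big)\leq\e^{-q}=n^{-2}.
\]
There are $O(\log^2n)$ pairs $(m,h)$. So outside an event of probability at most $C/n$, we have $|\widehat G_n^{(h)}(x)-G(x)|\leq11C_*\widehat\sigma(h)$ for all $h\in\mathcal H$ with $h\geq h_*$. As $\widehat\sigma$ is increasing, this implies $\widehat h\leq h_*$ and
\[
|\widehat G_n^{(\widehat h)}(x)-G(x)|\leq33C_*\widehat\sigma(h_*).
\]
For $h=h_*/2$ we have $\widehat\sigma(h)<b(h)$. Therefore
\[
\widehat\sigma(h_*)^2\leq8\min\Big\{\frac{h\log n}M,\frac{h^3\log n}n,b(h)^2\Big\}
\leq C\min\Big\{\Big(\frac{\log n}{1+N}\Big)^{a},\Big(\frac{\log n}n\Big)^{\frac{2\eta}{2\eta+3}}\Big\}.
\]
The last step bounds a minimum by a weighted geometric mean, and uses $1+N\leq2M$ for $N\geq1$; for $N=0$ the first entry on the right exceeds the second. Finally, Proposition~\ref{prop:count} and $a<1$ give
\[
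\E[(1+N)^{-a}]\leq a\int_1^\infty t^{-a-1}\min\{1,Ct/\nu\}\diff t\leq C\nu^{-a}.
\]

(ii) Take $\lambda=1$, and let $G_0$ be the Gamma distribution with shape $\eta'$ and mean $r$. Put
\[
h=\max\big\{(\nu/\log n)^{1/(2\eta+1)},(n/\log n)^{1/(2\eta+3)}\big\},\qquad\epsilon=c_1h^{-\eta},
\]
so that $\epsilon^2=c_1^2\widetilde\Phi_n(\eta,r)$. Since $\eta\geq1$, we have $\epsilon h\leq c_1$. Proposition~\ref{prop:pair} thus applies for small $c_1\leq1$ and large $n$. For large $L$ we have $(1,G_0)\in\cG(\eta',L,r)$ and $(1,G_1)\in\cG(\eta,L,r)$. Moreover, $\KL(\mathbb P_1,\mathbb P_0)\leq2C_0c_1^2\log n$.

Both exponents in $\widetilde\Phi_n$ increase strictly with $\eta$, so $\widetilde\Phi_n(\eta',r)\leq\widetilde\Phi_n(\eta,r)^{1+t}$ for some $t=t(\eta,\eta')>0$. Let $E=\{|\widetilde G_n(x)-G_0(x)|\geq\epsilon/2\}$. By Markov's inequality, $\mathbb P_0(E)\leq n^{-\beta}$ for large $n$, where $\beta>0$ depends only on $\eta$ and $\eta'$. The data processing inequality gives
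\[
\KL(\mathbb P_1,\mathbb P_0)\geq\mathbb P_1(E)\,\beta\log n-\log2 .
\]
Choose $c_1$ so that $2C_0c_1^2\leq\beta/4$. Then $\mathbb P_1(E)\leq1/2$ for large $n$, and the MSE under $G_1$ is at least $\epsilon^2/8$.
\end{proof}

\section{Recorded sampling epochs}\label{sec:epochs}

To compare our rates with those of \cite{JK}, we show that the problem has a parametric rate once the epochs are added to the data. The proof combines the screening idea of \cite{JK} with a minimum distance fit.

\begin{proposition}
If $T_1,\ldots,T_n$ are observed as well, there is an estimator with $\E\sup_x|\widehat G(x)-G(x)|^2\leq C/n$, uniformly over $\cG(\eta,L,\Lambda)$ and over initial laws.
\end{proposition}

\begin{proof}
Let $S_j=T_j-T_{j-1}$ and $t=\min\{y_0/2,1/(2\Lambda)\}$. Call $j$ usable if $V_{j-1}>t$ and $S_j\leq t$. For usable $j$, the input during the $j$th gap equals $D_j+S_j$. The event $\{V_{j-1}>t\}$ is predictable, so these inputs, taken at successive usable indices, are independent with CDF
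\[
F_{\lambda,G}=\sum_{l\geq0}q_l(\lambda)G^{*l},\qquad q_l(\lambda)=\E\big[\e^{-\lambda S_1}(\lambda S_1)^l/l!\,\big|\,S_1\leq t\big].
\]
The index $2j$ is usable if $S_{2j-1},S_{2j}\leq t$ and a job larger than $y_0$ arrives in gap $2j-1$. These events are independent, with probability bounded below by \eqref{eq:y0}. So for some $c>0$ there are at least $cn$ usable indices up to $n$, except with exponentially small probability. By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical CDF $\widehat F$ of the first $\lceil cn\rceil$ usable inputs satisfies $\E\|\widehat F-F_{\lambda,G}\|_\infty^2\leq C/n$.

Now let $\epsilon=\|F_{\lambda,G}-F_{\lambda',G'}\|_\infty$ for two pairs in the class. Evaluation at zero gives $|q_0(\lambda)-q_0(\lambda')|\leq\epsilon$, so $|\lambda-\lambda'|\leq C\epsilon$. Hence $\|F_{\lambda,G}-F_{\lambda,G'}\|_\infty\leq\epsilon+t|\lambda-\lambda'|\leq C\epsilon$. We also have $\|G^{*l}-G'^{*l}\|_\infty\leq l\|G-G'\|_\infty$, while
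\[
q_1-\sum_{l\geq2}lq_l=\E\big[\lambda S_1(2\e^{-\lambda S_1}-1)\,\big|\,S_1\leq t\big]
\]
is bounded away from zero. Thus $\|G-G'\|_\infty\leq C\epsilon$. It suffices to choose, from a countable dense subset of the class, a pair that minimizes $\|\widehat F-F_{\lambda,G}\|_\infty$ to within $n^{-1/2}$. If there are too few usable indices, choose any pair.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

With workload values alone, the accuracy attainable for the job-size CDF is governed by the sample size and the number of idle observations. In a stable queue the minimax MSE is of order $n^{-2\eta/(2\eta+1)}$, and it deteriorates to $n^{-2\eta/(2\eta+3)}$ as the load passes through one.

Some questions remain. Our constants depend on $\xi$, so the results do not identify the best sampling rate for a given time horizon. The bounds are uniform in the load only when $\E[V_0]$ stays bounded, which excludes a stationary start with $r\uparrow1$. Finally, we have not shown that the logarithm in Theorem~\ref{thm:adapt} is necessary for $\eta<1$. In that range the monotonicity of $G$ restricts the possible perturbations, and adaptation without loss may be possible.

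\end{document}
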